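\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wt}{\widetilde}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\zero}{\bm{0}}
\newcommand{\wide}{[\,*\;\;\zero\,]}

\title{A Short Proof of the Law of Parsimony\\ for Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

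\begin{document}

\maketitle

\begin{abstract}
Gradient descent often changes a large network in only a few directions. For deep linear networks with orthogonal initialization, Yaras, Wang, Hu, Zhu, Balzano, and Qu made this precise in their ``law of parsimony'': if the target has rank $r$, or the network has $r$ outputs, then in fixed orthonormal bases every square weight matrix consists of a $2r\times 2r$ block and a multiple of the identity. In this work, we give a short, self-contained proof of both cases of their theorem. We change bases before analyzing the dynamics, so that the square layers start at a multiple of the identity and the target occupies a single block. The theorem then follows by multiplying block matrices. The same calculation covers unequal initialization scales and momentum.
\end{abstract}

\section{Introduction}\label{sec:intro}

Deep networks usually have many more parameters than their data can determine, so the solution they learn depends on the training algorithm. A recurring observation is that gradient descent (GD) prefers low-rank structure \cite{arora2019,balzano2025}. Deep linear networks (DLNs) are a standard model for this effect, because their training dynamics are nonlinear and yet can often be described exactly \cite{saxe2014,bartlett2018}.

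One such description is the law of parsimony of Yaras et al.\ \cite[Theorem~1]{yaras2023}. It states that, at every iteration and for every learning rate, each square layer merely undergoes a rescaling outside a fixed subspace of dimension $2r$. The result has since informed methods for network compression and fine-tuning \cite{kwon2023,yaras2024} and the study of nonlinear networks \cite{xu2026}. Its original proof follows individual singular vectors through the network. Each of the two cases needs an induction over the layers and then an induction over time on four coupled families of identities. A final step assembles the vectors into a matrix decomposition.

\paragraph{Contributions.} We show that this bookkeeping can be dropped, for the following reason:
\begin{center}
\emph{In suitable bases, the initial weights and the target have a \textbf{common block structure},\\ and a GD step only adds, multiplies, and transposes them.}
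\end{center}
\begin{itemize}[leftmargin=*]
\item \textbf{A short proof of the full theorem.} The proof consists of one change of basis and a block multiplication in each case. Beyond matrix arithmetic, it uses only the rank--nullity theorem and the completion of orthonormal sets to bases. It also avoids a full-rank condition that the original proof uses but the theorem does not assume.
\item \textbf{Extensions from the same calculation.} Reading off the two blocks recovers the network compression and the layer-dependent scales of \cite{yaras2024}. It also gives the extension to momentum that was left as future work in \cite{yaras2023}.
\end{itemize}
The theorem and the bases are due to \cite{yaras2023}, and the invariance of GD under orthogonal changes of basis is standard. Our contribution is to apply this invariance first, which makes the two lemmas behind the original proof unnecessary.

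\paragraph{Notations and Organization.} We write $[L]=\{1,\dots,L\}$, and $\calO^n$ for the $n\times n$ orthogonal matrices. For a sequence of matrices, $\bW_{j:i}=\bW_j\cdots\bW_i$ and $\bW_{j:i}^\top=(\bW_{j:i})^\top$, and an empty product is the identity. The block diagonal matrix with blocks $\bm A$ and $\bm B$ is $\diag(\bm A,\bm B)$.

Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:results} states the theorem, and Section~\ref{sec:appli} gives two consequences of the proof. Related work is discussed in Section~\ref{sec:conclusion}. The complete proof of the theorem is in Appendix~\ref{app:main}.

\section{Problem Formulation}\label{sec:problem}

\paragraph{Deep Linear Networks.} Let $\bX\in\R^{d_x\times N}$ and $\bY\in\R^{d_y\times N}$ hold the inputs and labels. A DLN of depth $L\ge2$ has weights $\bW_l\in\R^{d_l\times d_{l-1}}$ for $l\in[L]$, where $d_0=d_x$ and $d_L=d_y$. Its loss is $\frac12\|\bW_{L:1}\bX-\bY\|_F^2$. We call the cross-correlation matrix $\bPhi=\bY\bX^\top$ the \emph{target}.

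\paragraph{Training via GD.} The training procedure is that of \cite{yaras2023}.
\begin{itemize}[leftmargin=*]
\item \textbf{Initialization.} For a scale $\varepsilon>0$, each layer satisfies whichever of the identities
\begin{equation}\label{eq:init}
\bW_l^\top(0)\bW_l(0)=\varepsilon^2\bI,\qquad \bW_l(0)\bW_l^\top(0)=\varepsilon^2\bI
\end{equation}
its shape permits.
\item \textbf{Updates.} With learning rate $\eta>0$ and weight decay $\lambda\ge0$, for $l\in[L]$ and $t\ge0$,
\begin{equation}\label{eq:gd-data}
\bW_l(t+1)=(1-\eta\lambda)\bW_l(t)-\eta\,\bW_{L:l+1}^\top(t)\big(\bW_{L:1}(t)\bX-\bY\big)\bX^\top\bW_{l-1:1}^\top(t).
\end{equation}
\end{itemize}

\section{The Law of Parsimony by a Change of Basis}\label{sec:results}

We work under the assumption of \cite{yaras2023}.

\begin{assum}\label{as:main}
The widths satisfy $d_x=d_1=\dots=d_{L-1}=d$, and $\bX\bX^\top=\bI_d$.
\end{assum}

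\noindent The data then enter the update \eqref{eq:gd-data} only through the target:
\begin{equation}\label{eq:gd}
\bW_l(t+1)=(1-\eta\lambda)\bW_l(t)-\eta\,\bW_{L:l+1}^\top(t)\big(\bW_{L:1}(t)-\bPhi\big)\bW_{l-1:1}^\top(t).
\end{equation}

\begin{theorem}[Yaras et al.\ \cite{yaras2023}]\label{thm:main}
Let Assumption~\ref{as:main} hold, let the weights follow \eqref{eq:init} and \eqref{eq:gd}, and let $r$ be a positive integer with $m:=d-2r>0$.
\begin{itemize}[leftmargin=4.5em]
\item[\textbf{Case 1.}] If $d_y=d$ and $\operatorname{rank}\bPhi\le r$, then there are $\bU_1,\dots,\bU_L,\bV_1,\dots,\bV_L\in\calO^d$, with $\bV_{l+1}=\bU_l$ for $l\in[L-1]$, such that
\begin{equation}\label{eq:decomp}
\bW_l(t)=\bU_l\begin{bmatrix}\wt{\bW}_l(t)&\zero\\ \zero&\rho(t)\bI_m\end{bmatrix}\bV_l^\top
\end{equation}
for all $l\in[L]$ and $t\ge0$. Here $\wt{\bW}_l(t)\in\R^{2r\times2r}$, $\wt{\bW}_l(0)=\varepsilon\bI_{2r}$, and
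\begin{equation}\label{eq:rho1}
\rho(0)=\varepsilon,\qquad \rho(t+1)=\rho(t)\big(1-\eta\lambda-\eta\,\rho(t)^{2(L-1)}\big).
\end{equation}
\item[\textbf{Case 2.}] If $d_y=r$, then the same conclusion holds for the layers $l\in[L-1]$, with \eqref{eq:rho1} replaced by
\begin{equation}\label{eq:rho2}
\rho(t)=\varepsilon(1-\eta\lambda)^t.
\end{equation}
\end{itemize}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:main}. We first make three remarks on what it shows.

\paragraph{Why the dimension is $2r$.} In Case~1, we can rotate the layers so that all of them start at $\varepsilon\bI_d$. This initialization looks the same in every orthonormal basis, so the only distinguished directions are the rows and columns of the rotated target. They span at most $2r$ dimensions. In Case~2, the distinguished directions are the $r$ rows of the target and the $r$ rows of the initial last layer.

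\paragraph{Why there are two formulas for $\rho$.} The other $m$ coordinates form a separate network. In Case~1 this network has target zero, and \eqref{eq:rho1} is GD with weight decay on $\frac12(w_1\cdots w_L)^2$, started from $w_1=\dots=w_L=\varepsilon$. In Case~2 it is not connected to the output, so only weight decay acts on it.

\paragraph{Comparison to the original proof.} For Case~2, the proof in \cite[Lemma~2]{yaras2023} cancels the factor $(\bW_{L:1}(0)-\bPhi)^\top$ on the grounds that it has full column rank. This holds generically, but it does not follow from the hypotheses, which allow $\bPhi=\bW_{L:1}(0)$. Our proof has no such step. In Case~2 it does not use \eqref{eq:init} for the last layer either, so $\bW_L(0)$ may be arbitrary.

\section{Applications}\label{sec:appli}

We record one consequence of the proof for each block in \eqref{eq:decomp}. Neither is needed for Theorem~\ref{thm:main}, and both are proved in Appendix~\ref{app:appli}.

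\subsection{Application I: Network Compression}

The upper blocks form a small DLN that is itself trained by GD. This fact underlies the compression method in \cite[Section~4.1]{yaras2023} and \cite[Section~2.3]{yaras2024}. Take the bases constructed in Appendix~\ref{app:main}, and split $\bU_L=[\bU_{L,1}\ \bU_{L,2}]$ and $\bV_1=[\bV_{1,1}\ \bV_{1,2}]$ after column $2r$.

\begin{coro}\label{coro:compress}
In Case~1, the matrices $\wt{\bW}_l(t)$ obey \eqref{eq:gd} with the $2r\times2r$ target $\bU_{L,1}^\top\bPhi\bV_{1,1}$, and
\[
\bW_{L:1}(t)=\bU_{L,1}\wt{\bW}_{L:1}(t)\bV_{1,1}^\top+\rho(t)^L\,\bU_{L,2}\bV_{1,2}^\top .
\]
\end{coro}

\subsection{Application II: Unequal Scales and Momentum}

The lower blocks remain scalar under more general training. In the next statement, Case~1 with $\mu=0$ is \cite[Theorem~2.1]{yaras2024}. The persistence of the structure under momentum was observed numerically in \cite[Appendix~A]{yaras2023}.

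\begin{coro}\label{coro:momentum}
Initialize layer $l$ with its own scale $\varepsilon_l>0$, and add $\mu(\bW_l(t)-\bW_l(t-1))$ to the right side of \eqref{eq:gd}, where $\mu\in\R$ and $\bW_l(-1):=\bW_l(0)$. Then Theorem~\ref{thm:main} holds with $\wt{\bW}_l(0)=\varepsilon_l\bI_{2r}$ and with $\rho_l(t)$ in place of $\rho(t)$. Here $\rho_l(-1)=\rho_l(0)=\varepsilon_l$, and in Case~1
\[
\rho_l(t+1)=(1-\eta\lambda)\rho_l(t)+\mu\big(\rho_l(t)-\rho_l(t-1)\big)-\eta\,\rho_l(t)\prod_{k\ne l}\rho_k(t)^2 .
\]
In Case~2 the last term is omitted.
\end{coro}

\section{Conclusion}\label{sec:conclusion}

The law of parsimony holds because the initial weights and the target share a block structure that a GD step cannot break. We close by describing where the ingredients of this argument have appeared before.

\paragraph{Linear networks.} Decoupling the dynamics of a DLN by orthogonal changes of basis goes back at least to Saxe et al.\ \cite{saxe2014}, who used initializations aligned with the singular vectors of the target. Invariance under rotations of the hidden layers is stated explicitly in, for example, \cite[Section~2.2]{jacot2021} and \cite[Section~3.5]{wendin2025}. The closest precedent for our induction is in Bartlett et al.\ \cite[Section~4]{bartlett2018}: for identity initialization and a symmetric positive definite target, all iterates are diagonal in an eigenbasis of the target. Our induction is a block version of theirs, in which low rank takes the place of symmetry.

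\paragraph{Low-dimensional dynamics.} Kwon et al.\ \cite{kwon2023} obtain diagonal dynamics from a spectral initialization. Xu et al.\ \cite{xu2026} prove an approximate analogue of \eqref{eq:decomp} for two-layer networks with smooth activations. Yi and You \cite[Section~3.4]{yi2026} use a telescoping identity like our Lemma~\ref{lem:basis} to restrict each hidden layer to the column space of $[\bW_l(0)\ \bW_{l+1}^\top(0)]$. In our setting that space is all of $\R^d$, so their reduction does not give Theorem~\ref{thm:main}.

\paragraph{Comparison to existing proofs.} The earlier proofs known to us are those of \cite{yaras2023} and, for Case~1, \cite{yaras2024}. Both track pairs of singular vectors from layer to layer, and invoke orthogonal invariance only afterwards, to justify compression. We keep their null space (modified in Case~2 only when $\bW_{L:1}(0)-\bPhi$ is rank deficient) and their rule for passing a basis from one layer to the next. Once GD is written in these bases, the square layers start at $\varepsilon\bI_d$, so no null-space conditions have to be carried through the layers. The four families of identities are replaced by the block shape of the weights. That shape is already the conclusion of the theorem, so no assembly step remains.

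\newpage
\appendix

\section{Proofs in Section~\ref{sec:results}}\label{app:main}

Below, every dimension $d$ is split as $2r+m$, and $*$ denotes a block whose value is irrelevant. In particular, $\wide$ is a matrix whose last $m$ columns vanish. We omit the argument $t$ when it is fixed.

\begin{lemma}\label{lem:basis}
Let $\bQ_l\in\calO^{d_l}$ for $0\le l\le L$, and put $\bM_l(t)=\bQ_l^\top\bW_l(t)\bQ_{l-1}$ and $\bPsi=\bQ_L^\top\bPhi\bQ_0$. Then \eqref{eq:gd} becomes
\begin{equation}\label{eq:rotated}
\bM_l(t+1)=(1-\eta\lambda)\bM_l(t)-\eta\,\bG_l(t),\qquad \bG_l:=\bM_{L:l+1}^\top(\bM_{L:1}-\bPsi)\bM_{l-1:1}^\top .
\end{equation}
\end{lemma}

\begin{proof}
Products telescope as $\bM_{j:i}=\bQ_j^\top\bW_{j:i}\bQ_{i-1}$, so $\bG_l=\bQ_l^\top\bW_{L:l+1}^\top(\bW_{L:1}-\bPhi)\bW_{l-1:1}^\top\bQ_{l-1}$. Now multiply \eqref{eq:gd} by $\bQ_l^\top$ on the left and by $\bQ_{l-1}$ on the right.
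\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bP=\bW_{L:1}(0)$. Choose $\bQ_0\in\calO^d$ whose last $m$ columns are annihilated by $\bPhi$ and $\bPhi^\top\bP$ in Case~1, and by $\bPhi$ and $\bP$ in Case~2. This is possible because in each case both matrices have rank at most $r$, so their common null space has dimension at least $d-2r=m$.

For each square layer set $\bQ_l=\varepsilon^{-l}\bW_{l:1}(0)\bQ_0$, which is orthogonal by \eqref{eq:init}. In Case~2 set $\bQ_L=\bI_r$. Apply Lemma~\ref{lem:basis}. Each square layer has $\bW_l(0)\bQ_{l-1}=\varepsilon\bQ_l$, that is, $\bM_l(0)=\varepsilon\bI_d$. We show by induction on $t$ that
\begin{equation}\label{eq:claim}
\bM_l(t)=\diag\big(*,\rho(t)\bI_m\big)\quad\text{for every square layer } l.
\end{equation}

\smallskip
\noindent\textbf{Case 1.} The last $m$ columns of both $\bPsi=\bQ_L^\top\bPhi\bQ_0$ and $\bPsi^\top=\varepsilon^{-L}\bQ_0^\top\bPhi^\top\bP\bQ_0$ vanish, so $\bPsi=\diag(*,\zero)$. If \eqref{eq:claim} holds at time $t$, then
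\[
\bG_l=\diag(*,\rho^{L-l}\bI_m)\,\diag(*,\rho^{L}\bI_m)\,\diag(*,\rho^{l-1}\bI_m)=\diag(*,\rho^{2L-1}\bI_m).
\]
Hence \eqref{eq:rotated} gives \eqref{eq:claim} at time $t+1$ with $\rho(t+1)=(1-\eta\lambda)\rho(t)-\eta\rho(t)^{2L-1}$, which is \eqref{eq:rho1}.

\smallskip
\noindent\textbf{Case 2.} Both $\bPsi=\bPhi\bQ_0$ and $\bM_L(0)=\varepsilon^{1-L}\bP\bQ_0$ have the form $\wide$. Suppose that \eqref{eq:claim} and $\bM_L=\wide$ hold at time $t$. Since $\wide\diag(*,*)=\wide$, every product $\bM_{L:k}$ with $k\in[L]$ has this form too. Therefore
\[
\bG_l=\wide^\top\,\wide\,\diag(*,*)=\diag(*,\zero)\quad(l<L),\qquad
\bG_L=\wide\,\diag(*,*)=\wide .
\]
Hence \eqref{eq:rotated} gives both hypotheses at time $t+1$ with $\rho(t+1)=(1-\eta\lambda)\rho(t)$, which yields \eqref{eq:rho2}.

\smallskip
In both cases, \eqref{eq:claim} is \eqref{eq:decomp} with $\bU_l=\bQ_l$ and $\bV_l=\bQ_{l-1}$, and $\bM_l(0)=\varepsilon\bI_d$ gives $\wt{\bW}_l(0)=\varepsilon\bI_{2r}$. (In Case~2 the matrix $\bU_L$ does not occur in \eqref{eq:decomp}, and we take it to be $\bI_d$.)
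\end{proof}

\section{Proofs in Section~\ref{sec:appli}}\label{app:appli}

We keep the notation of Appendix~\ref{app:main}.

\begin{proof}[Proof of Corollary~\ref{coro:compress}]
Every matrix in \eqref{eq:rotated} is block diagonal, so the upper blocks satisfy the same recursion on their own. The upper block of $\bM_l$ is $\wt{\bW}_l$, and that of $\bPsi$ is $\bU_{L,1}^\top\bPhi\bV_{1,1}$. The formula for the product is the expansion of $\bW_{L:1}=\bQ_L\bM_{L:1}\bQ_0^\top=\bU_L\diag(\wt{\bW}_{L:1},\rho^L\bI_m)\bV_1^\top$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:momentum}]
Choose $\bQ_0$ as before, and replace $\varepsilon^{-l}$ by $(\varepsilon_1\cdots\varepsilon_l)^{-1}$ in the definition of $\bQ_l$. Then $\bM_l(0)=\varepsilon_l\bI_d$ for each square layer, while $\bPsi$ and, in Case~2, $\bM_L(0)$ have the same zero blocks as before. The recursion \eqref{eq:rotated} gains the term $\mu(\bM_l(t)-\bM_l(t-1))$.

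Suppose that at times $t-1$ and $t$ we have $\bM_l=\diag(*,\rho_l\bI_m)$ for each square layer and, in Case~2, $\bM_L=\wide$. This is true for $t=0$. In Case~1, $\bG_l(t)$ is block diagonal with lower block
\[
\Big(\prod_{k>l}\rho_k\Big)\Big(\prod_{k=1}^{L}\rho_k\Big)\Big(\prod_{k<l}\rho_k\Big)\bI_m=\Big(\rho_l\prod_{k\ne l}\rho_k^2\Big)\bI_m .
\]
In Case~2, we again have $\bG_l(t)=\diag(*,\zero)$ for $l<L$ and $\bG_L(t)=\wide$. Thus the same forms hold at time $t+1$, with the stated value of $\rho_l(t+1)$.
\end{proof}

\end{document}
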